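# Sharp Rates for SEPT in Bayesian Scheduling with Gamma Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs of several classes are processed non-preemptively on one machine to minimize the expected total completion time. Processing times are exponential. The rate of each class is either known or has a gamma prior with shape at least $\alpha>1$, independently of the other classes. The policy SEPT always starts a job of smallest posterior mean. Earlier work bounds its performance for two classes, without regard to $\alpha$.

We show that the worst-case ratio of SEPT to an optimal policy, over all numbers of classes and jobs, is $1+C(\alpha)/\sqrt{\alpha-1}$ with $1/\sqrt{8\pi}\le C(\alpha)\le1$. We also determine both limits of $C(\alpha)$: it tends to $(1+\sqrt2)/(6\sqrt\pi)$ as $\alpha\to\infty$ and to $1/\sqrt{\ln4}$ as $\alpha\downarrow1$. For two classes, we find the exact worst-case ratio for every $\alpha$.

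## 1 Introduction

A scheduler who does not know the mean processing time of a class of jobs can learn it by processing some of them. A job that looks long may therefore be worth starting early. The Shortest Expected Processing Time policy (SEPT) ignores this: it uses all available information, but never pays for more. One expects the resulting loss to be small when the initial beliefs are precise. In this paper, we quantify this for any number of job classes.

**Problem definition.** There are $m$ classes $J^1,\dots,J^m$, and $J^i$ contains $n_i$ jobs. All jobs are present at time zero and must be run on a single machine without preemption. Given a rate $\vartheta_i$, the processing times $X_{i,1},X_{i,2},\dots$ of class $J^i$ are independent and exponential with rate $\vartheta_i$. A class is *known* if $\vartheta_i$ is a given constant. Otherwise, $\vartheta_i$ has a gamma prior with shape $\alpha_i>1$ and rate $\omega_i>0$. Different classes are independent.

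After $k$ jobs of an unknown class, the posterior is a gamma distribution with shape $\alpha_i+k$, and the next job has expected processing time
$$M_{i,k}=\frac{\omega_i+X_{i,1}+\dots+X_{i,k}}{\alpha_i-1+k}.$$
Thus the prior has the weight of $\alpha_i-1$ observations. For a known class, $M_{i,k}=1/\vartheta_i$. We write $p_i=M_{i,0}$.

A policy chooses the next job using the priors and the processing times observed so far. We denote the expected total completion time of a policy $\Pi$ by $\mathbb E[\Pi]$, and a minimizing policy by OPT. SEPT chooses an unfinished class with the smallest current mean, breaking ties in favor of the lowest index.

An *$\alpha$-instance* is one in which all unknown classes have $\alpha_i\ge\alpha$. Let $\rho(\alpha)$ be the supremum of $\mathbb E[\mathrm{SEPT}]/\mathbb E[\mathrm{OPT}]$ over all $\alpha$-instances, and let $\rho_2(\alpha)$ be the supremum over those with two classes. Throughout,
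$$\beta=\alpha-1>0,\qquad \delta=\frac{\beta^\beta e^{-\beta}}{\Gamma(\beta+1)}\in(0,1).$$

**Related work.** SEPT is optimal when all classes are known [11]. Optimal policies for the Bayesian problem were studied by Burnetas and Katehakis [1] and by Hamada and Glazebrook [4].

Our starting point is the work of Marbán, Rutten, and Vredeveld [6]. For an unknown class of $n_A$ jobs and a single known job, they prove the guarantees $5/4$ and, for $n_A\ge3$, $(n_A+3)/(n_A+1)$. In [7], they allow any number of known jobs and obtain the tight guarantee 2. In [8], they show that 2 is also tight for two unknown classes. There, our policy is called $\ell$-SEPT, and it is shown to be no worse than sequencing by prior means. These papers are the closest to ours, and we claim no novelty for the limiting case $\delta=1$ of Theorems 1 and 3.

Merlis et al. [9] consider several classes without a prior. They design exploring policies whose relative loss vanishes as the classes grow, and observe experimentally that $\ell$-SEPT lacks this property. For known distributions on parallel machines, guarantees in terms of the variability of the processing times go back to Möhring, Schulz, and Uetz [10].

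Several of our tools are borrowed. A decomposition into pairs of jobs is also used in [9]. Ordering by running extrema is familiar from the theory of Gittins indices [12]. Writing total completion time as a squared norm follows Cole et al. [3]. Viewing a posterior mean as a Brownian motion goes back at least to Chernoff [2].

**Our contribution.** Our main result (Theorems 2 and 4) is that, for every $\alpha>1$,
$$1+\frac1{\sqrt{8\pi(\alpha-1)}}\le\rho(\alpha)\le1+\frac1{\sqrt{\alpha-1}},$$
and that
$$\lim_{\alpha\to\infty}\sqrt{\alpha-1}\,(\rho(\alpha)-1)=\frac{1+\sqrt2}{6\sqrt\pi},\qquad \lim_{\alpha\downarrow1}\sqrt{\alpha-1}\,(\rho(\alpha)-1)=\frac1{\sqrt{\ln4}}.$$
Hence, for fixed $\alpha$, SEPT has a constant guarantee however many classes there are. As $\alpha\to\infty$, it is asymptotically optimal uniformly in the number of classes, their sizes, and their prior means.

For two classes, we prove that $\rho_2(\alpha)=2/(2-\delta)$, which is below the bound 2 of [7, 8] for every $\alpha$. In the setting of [6], we strengthen both guarantees, and $5/4$ becomes $5/(5-\delta)$ (Theorem 3). For example, at $\alpha=2$ the bounds $5/4$ and $2$ drop to $1.08$ and $1.23$, and Theorem 1 gives $1.59$ for any number of classes.

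Section 2 reduces the analysis to pairs of jobs. Section 3 treats the limit $\alpha\to\infty$. Section 4 gives the guarantees for fixed $\alpha$ and the limit $\alpha\downarrow1$.

## 2 Pairwise formulation

All instances below are $\alpha$-instances. Let $G$ be gamma distributed with shape $\alpha$ and rate 1, and let $Z=Z_\alpha=\beta/G$. This is the distribution of $1/\vartheta_i$ when $\alpha_i=\alpha$ and $p_i=1$. Let $Z'$ be an independent copy of $Z$, put $z(t)=\Pr[Z>t]$, and define
$$a=\mathbb E\min\{Z,1\}=\int_0^1z(t)\,dt,\qquad b=\mathbb E\min\{Z,Z'\}=\int_0^\infty z(t)^2\,dt.$$

**Proposition 1.** *We have $a=1-\delta$, $b=1-\frac{\Gamma(\beta+1/2)}{\sqrt\pi\,\Gamma(\beta+1)}$, and $a^2\le b\le a$. Moreover, $b/\beta$ decreases in $\beta$ and tends to $\ln4$ as $\beta\downarrow0$.*

*Proof.* Let $\hat G$ be gamma distributed with shape $\beta$ and rate 1, independent of $G$. Comparing densities gives $\mathbb E[Zh(Z)]=\mathbb E[h(\beta/\hat G)]$ for bounded $h$. Integration by parts gives
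$$\Pr[\hat G<t]-\Pr[G<t]=t^\beta e^{-t}/\Gamma(\beta+1).$$
Therefore $1-a=\mathbb E(Z-1)^+=\Pr[\hat G<\beta]-\Pr[G<\beta]=\delta$. Similarly,
$$b=2\Pr[G<\hat G]=1-\frac{2\,\mathbb E[\hat G^\beta e^{-\hat G}]}{\Gamma(\beta+1)}=1-\frac{2\,\Gamma(2\beta)}{4^\beta\,\Gamma(\beta)\Gamma(\beta+1)},$$
and the duplication formula gives the stated value. The inequalities $a^2\le b\le a$ follow from Cauchy–Schwarz and Jensen.

Finally, Wallis' integral gives $b=\frac2\pi\int_0^{\pi/2}(1-\sin^{2\beta}t)\,dt$. This function is concave in $\beta$, vanishes at 0, and has derivative $\ln 4$ there. □

By Stirling's formula, $\delta\sim1/\sqrt{2\pi\beta}$ as $\beta\to\infty$, so that $a,b\to1$. As $\beta\downarrow0$, we have $a=O(\beta\ln(1/\beta))$.

The next lemma says that no class is ever more uncertain than $Z$.

**Lemma 1.** *Let $\mathcal H$ be the history at a decision time at which $k'$ jobs of $J^i$ are complete, and let $k\ge k'$. Take $Z$ independent of $\mathcal H$. For every nondecreasing concave $h:[0,\infty)\to\mathbb R$,*
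$$\mathbb E[h(M_{i,k})\mid\mathcal H]\ge\mathbb E[h(M_{i,k'}Z)\mid\mathcal H].$$
*In particular, $\mathbb E[\min\{M_{i,k},t\}\mid\mathcal H]\ge at$ for $0\le t\le M_{i,k'}$. If $k'\ge1$, this also holds with $1-1/e$ in place of $a$.*

*Proof.* We first use the cut criterion of Karlin and Novikoff [5] to show
$$\mathbb E h(Z_{\alpha'})\ge\mathbb Eh(Z_\alpha)\qquad\text{for }\alpha'>\alpha.\tag{1}$$
The ratio of the two densities is proportional to $\exp(-(\alpha'-\alpha)(\ln t+1/t))$, which is unimodal and vanishes at $0$ and $\infty$. So their difference has sign pattern $-,+,-$. Subtract from $h$ the affine function that agrees with it at the two sign changes. The result has weakly the same sign pattern. Since both distributions have mean 1, (1) follows.

For a known class, the lemma follows from Jensen's inequality. For an unknown class, $M_{i,k}$ is a conditional expectation of $1/\vartheta_i$, so $\mathbb E[h(M_{i,k})\mid\mathcal H]\ge\mathbb E[h(1/\vartheta_i)\mid\mathcal H]$. Given $\mathcal H$, the variable $1/\vartheta_i$ is distributed as $M_{i,k'}Z_{\alpha_i+k'}$, and (1) applies. If $k'\ge1$, we may compare with $Z_2$ instead, for which $\mathbb E\min\{Z_2,1\}=1-1/e$. □

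Inequality (1) also shows that $\delta$ is nonincreasing in $\alpha$.

We may assume that policies never idle and process each class in index order. Let $u=(i,k)$ denote the $(k+1)$-st job of $J^i$, and put
$$p_u=p_i,\qquad M_u=M_{i,k},\qquad P_u=\max_{0\le l\le k}M_{i,l},\qquad p_{uv}=\min\{p_u,p_v\}.$$
A *mixed pair* is an unordered pair of jobs from different classes, and $\sum'$ denotes summation over mixed pairs. For a mixed pair, define
$$c^\Pi_{uv}=\mathbb E[M_u;\,u\text{ precedes }v]+\mathbb E[M_v;\,v\text{ precedes }u],\qquad o_{uv}=\mathbb E\min\{M_u,M_v\},$$
where precedence refers to the policy $\Pi$. Write $c_{uv}=c^{\mathrm{SEPT}}_{uv}$ and $r_{uv}=c_{uv}-o_{uv}\ge0$. Finally, let
$$L=\sum_i\frac{n_i(n_i+1)}2\,p_i,\qquad \Lambda=L+{\sum}'o_{uv}.$$

**Lemma 2.** *Every policy satisfies $\mathbb E[\Pi]=L+\sum'c^\Pi_{uv}$. Hence $\mathbb E[\mathrm{OPT}]\ge\Lambda$ and $\mathbb E[\mathrm{SEPT}]=\Lambda+\sum'r_{uv}$.*

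*Proof.* A processing time counts once for the job itself and once for each later job. The contributions within classes sum to $L$ in expectation. When $u$ starts, it is known whether $u$ precedes $v$, and the conditional mean of its processing time is $M_u$. So a mixed pair contributes $c^\Pi_{uv}$, which is at least $o_{uv}$. □

**Lemma 3.** *In a mixed pair, SEPT processes $u$ before $v$ exactly when $P_u<P_v$, or $P_u=P_v$ and the class of $u$ has the lower index.*

*Proof.* Suppose the condition holds. Let $v'$ be a job of the class of $v$, not later than $v$, with $M_{v'}=P_v$. Until $u$ starts, the current mean of its class is at most $P_u$. So SEPT cannot start $v'$, and hence $v$, before $u$. The converse follows by exchanging $u$ and $v$. □

We can now bound the loss on a single pair. The first inequality in (i) is a pairwise version of the comparison in [8].

**Lemma 4.** *For every mixed pair, the following hold.*

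*(i) $c_{uv}\le p_{uv}$ and $o_{uv}\ge b\,p_{uv}$.*

*(ii) $o_{uv}\ge a\,c_{uv}$.*

*(iii) If $\delta\ge1/(e-1)$ and SEPT starts the class of $u$ before that of $v$, then $p_u\le p_v$ and $r_{uv}\le\delta\,\mathbb E\min\{M_u,p_v\}$.*

*Proof.* Number the decision times consecutively, and let $T$ be the one at which the first of $u,v$ starts.

(i) The current means of the two classes are martingales, so their minimum is a supermartingale. At the bounded stopping time $T$, this minimum is the mean of the job being started. Hence $c_{uv}\le p_{uv}$. Applying Lemma 1 at time zero to each class gives $o_{uv}\ge\mathbb E\min\{p_uZ,p_vZ'\}\ge b\,p_{uv}$.

(ii) If $u$ starts at $T$, then $M_u$ is known and the class of $v$ has current mean at least $M_u$. By Lemma 1, the conditional expectation of $\min\{M_u,M_v\}$ is at least $aM_u$. The case in which $v$ starts is symmetric. Now take expectations.

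(iii) Lemma 3, applied to the first jobs of the two classes, gives $p_u\le p_v$. Let $E$ be the event that $u$ precedes every job of the class of $v$. This event is known at $T$, and by Lemma 3 it depends only on the processing times of the class of $u$. Split $c_{uv}=c_1+c_2$, $o_{uv}=o_1+o_2$ and $\mathbb E\min\{M_u,p_v\}=g_1+g_2$ into the contributions of $E$ and its complement.

On $E$ we have $M_u\le p_v$, so $c_1=g_1$. The argument for (ii) then gives $c_1-o_1\le\delta g_1$.

Outside $E$, whichever of the two classes is not chosen at $T$ has already completed a job. So the same argument gives $o_2\ge(1-1/e)c_2$. Since $M_v$ is independent of $(M_u,E)$ and has mean $p_v$, Jensen's inequality gives $o_2\le g_2$. Thus $c_2-o_2\le g_2/(e-1)\le\delta g_2$. □

Our lower bounds on $\rho(\alpha)$ come from one family of instances. Consider two unknown classes $J^i,J^j$, $i<j$, with shape $\alpha$ and prior mean 1. By Lemma 3, the value $r_{uv}$ for $u=(i,k)$ and $v=(j,l)$ depends only on $k$, $l$ and $\alpha$. Let $r_*\ge0$ be its limit inferior as $k,l\to\infty$.

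**Lemma 5.** *For every $x\in(0,1]$,*
$$\rho(\alpha)\ge1+\frac{2x(1-x)\delta+x^2r_*}{(1-x)^2+2x(1-x)a+x^2b}.$$
*In particular, $\rho(\alpha)\ge1+\delta/(a+\sqrt b)$.*

*Proof.* Let $J^1$ be a known class with mean 1 and $\lfloor(1-x)N\rfloor$ jobs. Add $q$ unknown classes, each with shape $\alpha$, prior mean 1 and $\lfloor xN/q\rfloor$ jobs. We let first $N\to\infty$ and then $q\to\infty$, so that $2L/N^2\to(1-x)^2$. By martingale convergence, $M_{i,k}\to1/\vartheta_i$ in $L^1$.

SEPT processes $J^1$ first, so every mixed pair meeting $J^1$ costs 1. The other mixed pairs cost at least $b+r_*-o(1)$ on average. Hence
$$2\,\mathbb E[\mathrm{SEPT}]/N^2\ge(1-x)^2+2x(1-x)+x^2(b+r_*)-o(1).$$

Now consider the policy that processes $k=\lfloor\sqrt N\rfloor$ jobs of each unknown class, and then completes the classes in order of $M_{i,k}$. The $o(N^2)$ mixed pairs containing one of the initial jobs cost at most 2 each. Every other mixed pair, from classes $J^i$ and $J^j$, costs $\mathbb E\min\{M_{i,k},M_{j,k}\}$. Hence
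$$2\,\mathbb E[\mathrm{OPT}]/N^2\le(1-x)^2+2x(1-x)a+x^2b+o(1).\tag{2}$$
This proves the first claim. For the second, use $r_*\ge0$ and $x=1/(1+\sqrt b)$. □

## 3 Asymptotic optimality of SEPT

We first give a simple guarantee that tends to 1 as $\alpha\to\infty$, and then find the exact rate of convergence.

**Theorem 1.** *For every $\alpha$-instance with $m$ classes,*
$$\frac{\mathbb E[\mathrm{SEPT}]}{\mathbb E[\mathrm{OPT}]}\le\frac m{m-(m-1)\delta}<\frac1{1-\delta}.$$

*Proof.* Let $S=\sum'c_{uv}$. By Lemma 4(i),
$$S\le\sum_{i<j}n_in_j\min\{p_i,p_j\}\le\sum_{i<j}\tfrac12(n_i^2p_i+n_j^2p_j)\le(m-1)L.$$
By Lemmas 2 and 4(ii), the ratio is at most $(L+S)/(L+aS)$, which increases in $S$. Substitute $S=(m-1)L$. □

For the exact rate, we need to exploit that not all pairs can be bad simultaneously. To this end, we express the limiting loss of a pair through an inner product.

Let $\varphi$ be the standard normal density and $Q(t)=\int_t^\infty\varphi$. For $t>0$, put $Q_\sigma(t)=Q(t/\sigma)$, with $Q_0=0$. For $\sigma,\tau\in[0,1]$ and $d\ge0$, define the continuous functions
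$$\begin{aligned}
\Psi(\sigma,d)&=\int_d^\infty Q_\sigma(t)\,dt,\\
U(\sigma,\tau,d)&=\int_0^\infty Q_\sigma(t+d)Q_\tau(t)\,dt,\qquad V(\sigma,\tau,d)=\int_0^dQ_\sigma(t)Q_\tau(d-t)\,dt,\\
K(\sigma,\tau,d)&=5U(\sigma,\tau,d)+U(\tau,\sigma,d)-V(\sigma,\tau,d),\\
R(\sigma,\tau,d)&=\Psi(\sigma,d)+\Psi(\tau,d)-K(\sigma,\tau,d).
\end{aligned}$$
For $\lambda\in\mathbb R$, let $e^+(t)=Q_\sigma(t-\lambda)\mathbf 1_{t>\lambda}$ and $e^-(t)=Q_\sigma(\lambda-t)\mathbf 1_{t<\lambda}$. Define the vector $\mathbf e(\sigma,\lambda)=(e^+-e^-,\,2e^+)$ in $L^2(\mathbb R)\times L^2(\mathbb R)$. Expanding the inner product gives
$$\langle\mathbf e(\sigma,\lambda),\mathbf e(\tau,\lambda+d)\rangle=K(\sigma,\tau,d).\tag{3}$$

To a job $u=(i,k)$ we assign a position $\lambda_u=\sqrt\beta\ln p_u$ and a spread $\sigma_u\in[0,1]$. If $J^i$ is known, then $\sigma_u=0$. Otherwise,
$$\sigma_u^2=\frac\beta{\beta_i}\cdot\frac k{\beta_i+k},\qquad\text{where }\beta_i=\alpha_i-1.$$

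**Lemma 6.** *The function $R$ is nonnegative. There is a function $\varepsilon(\alpha)\to0$, as $\alpha\to\infty$, such that every mixed pair with $p_u\le p_v$ in every $\alpha$-instance satisfies*
$$\left|\sqrt\beta\,r_{uv}/p_u-R(\sigma_u,\sigma_v,\lambda_v-\lambda_u)\right|\le\varepsilon(\alpha).$$

*Proof.* By scaling and passing to subsequences, it suffices to consider pairs with $p_u=1$ along which $\beta\to\infty$, $\sigma_u\to\sigma$, $\sigma_v\to\tau$ and $\lambda_v\to d\in[0,\infty]$. We may also assume that each of the two classes is always known or always unknown. For an unknown class, we may assume that $\beta/\beta_i$ and $k/\beta_i$ converge in $[0,\infty]$.

*Step 1: one class.* Let $W$ be a standard Brownian motion. We claim that
$$\sqrt\beta\,(M_u/p_u-1,\;P_u/p_u-1)\Rightarrow\sigma\,\Big(W_1,\ \max_{t\le1}W_t\Big),\tag{4}$$
and likewise for $v$. This is trivial for a known class. Otherwise, take prior mean 1 and write $\theta=1/\vartheta_i$ and $X_{i,j}=\theta\xi_j$. The $\xi_j$ are independent standard exponentials, independent of $\theta$, and
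$$\sqrt{\beta_i}\,(M_{i,l}-1)=\frac{\theta\beta_i^{-1/2}\sum_{j\le l}(\xi_j-1)+(l/\beta_i)\sqrt{\beta_i}\,(\theta-1)}{1+l/\beta_i}.$$
Here $\sqrt{\beta_i}(\theta-1)$ converges in distribution to a standard normal variable $\zeta$. Put $l=\lfloor s\beta_i\rfloor$. By Donsker's theorem, the displayed process converges on compact $s$-intervals to $(\tilde W_s+s\zeta)/(1+s)$, where $\tilde W$ is a Brownian motion independent of $\zeta$. This centered Gaussian process has covariance $s/(1+s)$ at times $s\le s'$, so it is distributed as $(W_{s/(1+s)})_{s\ge0}$.

To control large $s$, note that $\operatorname{Var}\theta=1/(\beta_i-1)$ and $\operatorname{Var}M_{i,l}=l/((\beta_i-1)(\beta_i+l))$. For $\beta_i\ge2$ and $l_0=\lceil s\beta_i\rceil$, Doob's inequality gives
$$\beta_i\,\mathbb E\sup_{l\ge l_0}(M_{i,l}-M_{i,l_0})^2\le\frac8{1+s}.$$
So the convergence extends to $s\in[0,\infty]$. Multiplying by $\sqrt{\beta/\beta_i}$ and using Brownian scaling gives (4). For $\beta\ge2$, the first coordinate in (4) has second moment at most 2, so it is uniformly integrable.

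*Step 2: finite $d$.* Let $W'$ be a Brownian motion independent of $W$, and put
$$Y=\sigma W_1,\quad P=\sigma\max_{t\le1}W_t,\qquad Y'=d+\tau W_1',\quad P'=d+\tau\max_{t\le1}W_t'.$$
We have
$$r_{uv}=\mathbb E[(M_u-M_v)^+;\,u\text{ precedes }v]+\mathbb E[(M_v-M_u)^+;\,v\text{ precedes }u].$$
If $\sigma=\tau=d=0$, Step 1 gives $\sqrt\beta\,r_{uv}\to0=R(0,0,0)$. Otherwise $P\ne P'$ almost surely, and Lemma 3 and Step 1 give
$$\sqrt\beta\,r_{uv}\to\mathbb E[Y;P<P']+\mathbb E[Y';P'<P]-\mathbb E\min\{Y,Y'\}.\tag{5}$$
The right-hand side is nonnegative for all $\sigma,\tau,d$. We show that it equals $R(\sigma,\tau,d)$.

Optional stopping gives $\mathbb E[Y;P>t]=t\Pr[P>t]$ for $t\ge0$, and the same identity for $(Y',P')$ when $t\ge d$. By independence,
$$\mathbb E[Y;P<P']=-\mathbb E[P';P'<P],\qquad \mathbb E[Y';P'<P]=d\Pr[P>d]-\mathbb E[P;\,d<P<P'].$$
These two terms sum to $-\mathbb E(\min\{P,P'\}-d)^+$, which is $-4U(\sigma,\tau,d)$ by the reflection principle. Furthermore, splitting the following integral at $0$ and $d$ gives
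$$\begin{aligned}-\mathbb E\min\{Y,Y'\}&=\int_{\mathbb R}\big(\mathbf 1_{t<0}-\Pr[Y>t]\Pr[Y'>t]\big)\,dt\\&=\Psi(\sigma,d)+\Psi(\tau,d)-U(\sigma,\tau,d)-U(\tau,\sigma,d)+V(\sigma,\tau,d).\end{aligned}$$
So the limit in (5) is $R(\sigma,\tau,d)$.

*Step 3: infinite $d$.* The function $R$ tends to 0 as its last argument grows, uniformly in the first two. By Lemma 4(i), $r_{uv}\le1-o_{uv}=\mathbb E(M_u-M_v)^+$. For fixed $D$, we eventually have $M_v\ge e^{D/\sqrt\beta}M_v/p_v$. So Step 1 gives
$$\limsup\sqrt\beta\,r_{uv}\le\mathbb E(\sigma W_1-\tau W_1'-D)^+.$$
The right-hand side tends to 0 as $D\to\infty$. □

For the rest of this section, let
$$q_1=\int_0^\infty Q=\frac1{\sqrt{2\pi}},\qquad q_2=\int_0^\infty Q^2=\frac1{\sqrt{2\pi}}-\frac1{2\sqrt\pi},$$
$$x=\frac{q_1}{6q_2}=\frac{2+\sqrt2}6,\qquad\kappa=xq_1=6x^2q_2=\frac{1+\sqrt2}{6\sqrt\pi},$$
and put $\tilde{\mathbf e}(\sigma,\lambda)=\mathbf e(\sigma,\lambda)-x\,\mathbf e(1,\lambda)$.

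**Lemma 7.** *For all $\sigma,\tau\in[0,1]$, $\lambda\in\mathbb R$ and $d\ge0$,*
$$R(\sigma,\tau,d)+\langle\tilde{\mathbf e}(\sigma,\lambda),\tilde{\mathbf e}(\tau,\lambda+d)\rangle\le\kappa.$$

*Proof.* By (3), the left-hand side equals
$$[\Psi(\sigma,d)-xK(\sigma,1,d)]+[\Psi(\tau,d)-xK(1,\tau,d)]+x^2K(1,1,d).\tag{6}$$
We use Chebyshev's integral inequality: for a finite measure $\nu$ on $(0,\infty)$ and nonincreasing functions $f,g\ge0$, we have $\int fg\,d\nu\int d\nu\ge\int f\,d\nu\int g\,d\nu$.

The normal hazard rate $\varphi/Q$ is increasing, so $Q_\sigma(t+d)/Q(t)$ is nonincreasing in $t>0$. Apply Chebyshev's inequality to this function and $Q$, with $d\nu=Q(t)\,dt$. This gives $q_1U(\sigma,1,d)\ge q_2\Psi(\sigma,d)$. Since $Q_\sigma/Q$ is nonincreasing, we also have $Q_\sigma(t+d)Q(t)\le Q(t+d)Q_\sigma(t)$. Together,
$$\Psi(\sigma,d)\le6x\,U(\sigma,1,d)\le6x\,U(1,\sigma,d),$$
and the same holds for $\tau$. Write $U_1=U(1,1,d)$ and $V_1=V(1,1,d)$. As $Q_\sigma,Q_\tau\le Q$, each bracket in (6) is at most $xV_1$.

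Next, for $s\ge0$, apply Chebyshev's inequality to $\varphi(t+s)/\varphi(t)$ and $Q(t)$, with $d\nu=\varphi(t)\,dt$. This gives $\int_0^\infty\varphi(t+s)Q(t)\,dt\ge Q(s)/4$. Integrating over $s\in[0,d]$ and using $Q\le1/2$, we find
$$q_2-U_1\ge\frac14\int_0^dQ(s)\,ds\ge\frac{V_1}2.$$
Hence (6) is at most
$$2xV_1+x^2(6U_1-V_1)\le\kappa+2x(1-2x)V_1\le\kappa,$$
because $x>1/2$. □

**Theorem 2.** *As $\alpha\to\infty$,*
$$\rho(\alpha)=1+\left(\frac{1+\sqrt2}{6\sqrt\pi}+o(1)\right)\frac1{\sqrt{\alpha-1}}.$$

*Proof.* Write $\tilde{\mathbf e}_u=\tilde{\mathbf e}(\sigma_u,\lambda_u)$. By Lemmas 6 and 7, every mixed pair satisfies
$$\sqrt\beta\,r_{uv}\le p_{uv}\big(\kappa+\varepsilon(\alpha)-\langle\tilde{\mathbf e}_u,\tilde{\mathbf e}_v\rangle\big).$$
For two jobs of the same class, including $u=v$, the right-hand side is nonnegative by Lemma 7, since $R\ge0$. We sum over all ordered pairs and use
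$$\sum_{u,v}p_{uv}\langle\tilde{\mathbf e}_u,\tilde{\mathbf e}_v\rangle=\int_0^\infty\Big\|\sum_{u:\,p_u>t}\tilde{\mathbf e}_u\Big\|^2dt\ge0.$$
This yields
$$2\sqrt\beta\,{\sum}'r_{uv}\le(\kappa+\varepsilon(\alpha))\sum_{u,v}p_{uv}\le(\kappa+\varepsilon(\alpha))\,\frac{2\Lambda}b,$$
where the last step uses Lemma 4(i). Since $b\to1$, Lemma 2 gives the upper bound.

For the lower bound, we use Lemma 5 with the present value of $x$. The denominator there is at most 1, and $\sqrt\beta\,\delta\to q_1$. Letting $k,l\to\infty$ in Lemma 6 gives
$$\sqrt\beta\,r_*\ge R(1,1,0)-\varepsilon(\alpha)=2q_1-6q_2-\varepsilon(\alpha).$$
Therefore
$$\liminf_{\alpha\to\infty}\sqrt\beta\,(\rho(\alpha)-1)\ge2x(1-x)q_1+x^2(2q_1-6q_2)=\kappa.\qquad\square$$

## 4 Performance guarantee for SEPT

For two classes, Theorem 1 turns out to be tight for every $\alpha$. For many classes and $\alpha$ close to 1, it is not even of the right order, and a further argument is needed.

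### 4.1 Performance guarantee for two classes

**Theorem 3.** *For every $\alpha>1$, we have $\rho_2(\alpha)=2/(2-\delta)$.*

*Moreover, consider an $\alpha$-instance with one unknown class of $n_A\ge1$ jobs and one known class of $n_B\ge1$ jobs, and let $N=n_A+n_B$. Then*
$$\frac{\mathbb E[\mathrm{SEPT}]}{\mathbb E[\mathrm{OPT}]}\le\left(1-\delta\,\frac{2(n_A-1)n_B}{N(N+1)}\right)^{-1}.\tag{7}$$
*For each fixed $n_B$, no smaller constant can replace $\delta$ in (7). For $n_B=1$, the ratio is at most $5/(5-\delta)$.*

*Proof.* We begin with (7). Let $p$ be the smaller of the two prior means. Each mixed pair containing the first unknown job has $c_{uv}=o_{uv}=p$. Each of the other $(n_A-1)n_B$ mixed pairs has $c_{uv}\le p$ by Lemma 4(i), and $o_{uv}\ge ap$ by Lemma 1. Hence
$${\sum}'r_{uv}\le p\,\delta(n_A-1)n_B,\qquad\Lambda\ge p\left(\tfrac12N(N+1)-\delta(n_A-1)n_B\right),$$
and (7) follows from Lemma 2. For $n_B=1$, the coefficient of $\delta$ in (7) is at most $1/5$, because $(n_A-3)(n_A-4)\ge0$.

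For tightness, give the unknown class shape $\alpha$, let both prior means be 1, and give the known class the lower index. SEPT processes the known class first and has cost $N(N+1)/2$.

Another policy processes $k=\lfloor\sqrt{n_A}\rfloor$ unknown jobs and then completes the two classes in order of their current means. Let $M$ be the posterior mean after these $k$ jobs. By Lemma 2, this policy has cost
$$\tfrac12N(N+1)-(n_A-k)\,n_B\,\mathbb E(1-M)^+.$$
As $n_A\to\infty$, we have $\mathbb E(1-M)^+\to\delta$. So the ratio is at least the right-hand side of (7) with $\delta-o(1)$ in place of $\delta$, where the $o(1)$ term does not depend on $n_B$.

Taking $n_B=n_A$ gives $\rho_2(\alpha)\ge2/(2-\delta)$. Theorem 1 gives the reverse inequality, also when both classes are unknown. □

For $n_B=1$, the bound (7) is below $(n_A+1)(n_A+2)/(n_A^2+n_A+4)$, and hence below the bound $(n_A+3)/(n_A+1)$ of [6]. The proof also shows that, for fixed $\alpha$, the worst ratio in that setting is $1+(2\delta+o(1))/n_A$ as $n_A\to\infty$.

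### 4.2 Performance guarantee for any number of classes

In this subsection, inner products and norms are those of $L^2(0,\infty)$.

**Lemma 8.** *Suppose that $\delta\ge1/(e-1)$, and that $\eta\ge a$ satisfies $\|(z-\eta)^+\|^2\ge\eta(\eta-a)$. Then $\rho(\alpha)\le1+\delta/\eta$.*

*Proof.* Let $y=(z-\eta)^+$ and $w=\eta\mathbf 1_{[0,1]}+y$. Both functions are nonincreasing. They vanish beyond 1, since $z(1)\le a\le\eta$. For a job $u$, let $z_u(t)=z(t/p_u)$, and define $y_u$ and $w_u$ in the same way. Put $f_u(t)=\Pr[M_u>t]$.

If $g\ge0$ is bounded, nonincreasing and of bounded support, then $h(t)=\int_0^tg$ is nondecreasing and concave. So Lemma 1 gives
$$\langle f_u,g\rangle=\mathbb Eh(M_u)\ge\mathbb Eh(p_uZ)=\langle z_u,g\rangle.\tag{8}$$

For any two jobs, not necessarily distinct, define
$$D_{uv}=\langle f_u,f_v\rangle-\langle f_u-w_u,f_v-w_v\rangle=\langle f_u,w_v\rangle+\langle f_v,w_u\rangle-\langle w_u,w_v\rangle.$$
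Suppose that $p_u\le p_v$. Substituting $w_v=\eta\mathbf 1_{[0,p_v]}+y_v$ and applying (8) twice, we get
$$D_{uv}-\eta\,\mathbb E\min\{M_u,p_v\}\ge\langle z_u,y_v\rangle+\langle z_v-y_v,w_u\rangle-\eta\int_0^\infty w_u.$$
Both $y$ and $z-y=\min\{z,\eta\}$ are nonincreasing, so $y_v\ge y_u$ and $z_v-y_v\ge z_u-y_u$. The right-hand side is therefore at least
$$p_u\int_0^1\big(zy+(z-y-\eta)w\big)=p_u\int_0^1\big(y^2+\eta(z-\eta)\big)=p_u\big(\|y\|^2-\eta(\eta-a)\big)\ge0.$$
Here the two integrands agree pointwise, as one checks separately for $z\ge\eta$ and $z<\eta$.

It follows that $D_{uv}\ge0$ for all pairs. By Lemma 4(iii), it also follows that $D_{uv}\ge(\eta/\delta)\,r_{uv}$ for mixed pairs. Summing over all ordered pairs,
$$\frac{2\eta}\delta\,{\sum}'r_{uv}\le\sum_{u,v}D_{uv}=\Big\|\sum_uf_u\Big\|^2-\Big\|\sum_u(f_u-w_u)\Big\|^2\le\sum_{u,v}\langle f_u,f_v\rangle\le2\Lambda.$$
The last step uses $\langle f_u,f_v\rangle=o_{uv}$ for mixed pairs and $\langle f_u,f_v\rangle\le p_u$ within a class. Lemma 2 completes the proof. □

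**Lemma 9.** *Suppose that $\delta\ge1/(e-1)$, $a\le\eta\le1$, and*
$$b\ge\eta(\eta-a)+\beta\eta\left(1+\frac\eta2+2\ln\frac1\eta\right).\tag{9}$$
*Then $\rho(\alpha)\le1+\delta/\eta$.*

*Proof.* Let $H(s)=s^2-((s-\eta)^+)^2$. This function is nondecreasing on $[0,\infty)$, and $\|(z-\eta)^+\|^2=b-\int_0^\infty H(z(t))\,dt$. Since $G$ is stochastically larger than a standard exponential variable,
$$z(t)\le1-e^{-\beta/t}\le\min\left\{1,\frac\beta{t+\beta/2}\right\}.$$
Insert this bound and split the integral at $\beta/2$ and $\beta/\eta-\beta/2$. This gives
$$\int_0^\infty H(z(t))\,dt\le\frac\beta2(2\eta-\eta^2)+\Big(2\beta\eta\ln\frac1\eta-\beta\eta+\beta\eta^2\Big)+\beta\eta=\beta\eta\Big(1+\frac\eta2+2\ln\frac1\eta\Big).$$
So (9) implies the condition of Lemma 8. □

**Theorem 4.** *For every $\alpha>1$,*
$$1+\frac1{\sqrt{8\pi(\alpha-1)}}\le\rho(\alpha)\le1+\frac1{\sqrt{\alpha-1}}.$$
*Moreover, $\sqrt{\alpha-1}\,(\rho(\alpha)-1)\to1/\sqrt{\ln4}$ as $\alpha\downarrow1$.*

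*Proof.* We use the values $\Gamma(1.1)=0.95135\ldots$ and $\Gamma(0.6)=1.48919\ldots$. At $\beta=0.1$, they give $1/\delta=1.3236\ldots$ and $b=0.1168\ldots$.

*Upper bound when $a\ge\delta\sqrt\beta$.* Theorem 1 gives $\rho(\alpha)\le1+\delta/a\le1+1/\sqrt\beta$.

We show that this case includes every $\beta\ge0.1$. The condition is equivalent to $1/\delta\ge1+\sqrt\beta$, which holds at $\beta=0.1$ because $1+\sqrt{0.1}=1.3162\ldots$. Let $\psi=\Gamma'/\Gamma$. Since $\psi'(\beta+1)=\sum_{j\ge1}(\beta+j)^{-2}<1/(\beta+\frac12)$, the difference $\psi(\beta+1)-\ln(\beta+\frac12)$ decreases to 0 and is thus positive. Using $\ln(1+t)\ge2t/(2+t)$, we obtain for $\beta\ge0.1$
$$\frac d{d\beta}\ln\frac1\delta=\psi(\beta+1)-\ln\beta\ge\ln\Big(1+\frac1{2\beta}\Big)\ge\frac1{2\beta+\frac12}\ge\frac1{2\beta+2\sqrt\beta}=\frac d{d\beta}\ln(1+\sqrt\beta).$$

*Upper bound when $a<\delta\sqrt\beta$.* Now $\beta<0.1$. By the monotonicity of $\delta$ and $b/\beta$, we have $\delta>0.75>1/(e-1)$ and $b/\beta>1.16$. Put $s=\sqrt\beta<0.32$ and $\eta=\delta s\in(a,1)$. By Lemma 9, it suffices to verify (9).

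Convexity gives $\ln\Gamma(1+\beta)\ge\psi(1)\beta\ge-0.58\beta$. Therefore
$$a\ge\delta\ln\frac1\delta\ge\delta\beta\Big(0.42+2\ln\frac1s\Big)\ge2s^2.\tag{10}$$
Using the middle bound on $a$, the right-hand side of (9) divided by $\beta$ is at most
$$\delta^2+\eta\Big(1+\frac\eta2-0.42\,\delta\Big)+2\eta a\ln\frac1s+2\eta\ln\frac1\delta.$$
We bound the four terms in turn.

- The first equals $1-a(1+\delta)$.
- The second is at most $s\delta(1-0.26\,\delta)\le0.74\,s$.
- The third is at most $0.74\,\delta a$, since $s\ln(1/s)\le1/e$.
- The fourth is at most $2sa\le0.64\,a$, by (10).

Their sum is at most
$$1+0.74\,s-a(0.36+0.26\,\delta)\le1+0.74\,s-1.1\,s^2<1.13<b/\beta.$$
This proves (9).

*Lower bound.* Lemma 5 and $a\le\sqrt b$ give $\rho(\alpha)-1\ge\delta/(2\sqrt b)$. So it suffices to show $b\le2\pi\beta\delta^2$.

If $\beta\le1/2$, then $\delta^2\ge2/(\pi e)$, its value at $\beta=1/2$. Hence $2\pi\beta\delta^2\ge4\beta/e\ge\beta\ln4\ge b$.

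If $\beta\ge1/2$, Stirling's bound gives $\delta\ge e^{-1/(12\beta)}/\sqrt{2\pi\beta}\ge1/(6\beta)$. Hence $b\le1-\delta\le e^{-1/(6\beta)}\le2\pi\beta\delta^2$.

*The limit.* As $\beta\downarrow0$, we have $\delta\to1$, $a=o(\sqrt\beta)$ and $b\sim\beta\ln4$. So Lemma 5 gives $\liminf\sqrt\beta\,(\rho(\alpha)-1)\ge1/\sqrt{\ln4}$.

Conversely, fix $0<c<\sqrt{\ln4}$ and take $\eta=c\sqrt\beta$. The right-hand side of (9) is then $(c^2+o(1))\beta$, so Lemma 9 applies for small $\beta$. It gives $\limsup\sqrt\beta\,(\rho(\alpha)-1)\le1/c$. Now let $c\uparrow\sqrt{\ln4}$. □

Theorem 4 also shows how much is gained by updating the beliefs.

**Corollary 1.** *The policy that sequences the classes by their prior means has worst-case ratio exactly $1/b$ over all $\alpha$-instances. As $\alpha\downarrow1$, $\rho(\alpha)$ is asymptotic to the square root of this ratio.*

*Proof.* The policy has cost $L+\sum'p_{uv}$, which is at most $\Lambda/b$ by Lemma 4(i). On the instances of Lemma 5 with $x=1$, its cost is $(1+o(1))N^2/2$, so (2) shows that the bound is tight. The second claim follows from Theorem 4 and $b\sim\beta\ln4$. □

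## 5 Concluding remarks

With exponential processing times and independent gamma priors of shape at least $\alpha$, the worst-case relative loss of SEPT is of order $1/\sqrt{\alpha-1}$ over the whole range $\alpha>1$. Lemma 4 gives the reason why this bound does not grow with the number of classes. SEPT postpones a job only in favor of one that looks no longer, and the shape of the prior limits how much shorter the postponed job can turn out to be on average.

In both limits, the worst case is approached by one known class together with many small unknown classes of the same prior mean. In these instances, the unknown classes hold a fraction $(2+\sqrt2)/6$ of the jobs as $\alpha\to\infty$, and almost all jobs as $\alpha\downarrow1$. We have not determined $\rho(\alpha)$ exactly for fixed $\alpha$. In particular, it remains open whether the instances of Lemma 5 are extremal for every $\alpha$.
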